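\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\val}{val}

\title{The Exact Contraction Rate of Polynomial-Time Posteriors\\ for Regression under Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparsity can enter a Bayesian regression analysis through the prior, or afterwards by projecting conjugate posterior draws. We determine what the first route costs when the posterior must be sampled in polynomial time. With $n$ observations, $p$ predictors and $s$ active ones, the best squared contraction rate attainable by priors that do not depend on the design has exact order $s(\log p)^2/n$. A Laplace prior on a lattice attains this rate. Its posterior can be sampled in polynomial time under a sparse Riesz condition with an arbitrary spectrum ratio, allowing clusters of correlated predictors, $p\gg n$ and arbitrarily weak signals. Conversely, for $s=\lfloor p^a\rfloor$ with $0<a<1$, no such prior improves on this order unless $\mathrm{NP}=\mathrm{RP}$, even when $n\ge p$. The sparse projection-posterior attains $s\log p/n$ in polynomial time on the same designs. Projecting after updating therefore gains exactly a factor of order $\log p$, both in contraction and in the squared diameter of credible sets with frequentist coverage.
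\end{abstract}

\section{Introduction}

In a linear regression with many predictors, usually only a few matter, and a good procedure should exploit this. Penalized least squares does so cheaply. If $s$ of the $p$ coefficients are non-zero and the design is well conditioned on sparse vectors, the LASSO \citep{T96} has squared error of order $s\log p/n$ \citep{BRT09}. This is the minimax order when $s=p^a$ with $a<1$ \citep{RWY11}. Gaps between what is statistically and computationally possible are known for ill-conditioned designs \citep{ZWJ14}, but on well-conditioned ones a convex program is rate-optimal.

The Bayesian picture is less complete. \citet{CSV15} showed that spike-and-slab posteriors contract at the minimax rate, whereas the log-concave posterior whose mode is the LASSO does not. Polynomial-time samplers for spike-and-slab posteriors need further conditions. \citet{YWJ16} use a separation between influential and negligible coefficients. \citet{MW24} take $n$ at least proportional to $p$. \citet{KSTZ25,KSTZ26} allow every signal-to-noise ratio, for nearly isometric random designs with $n$ of order $s^3$ and $s^{3/2}$ respectively, up to logarithms. These works start from a given family of priors. They do not determine what a statistician who is free to choose the prior can achieve.

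A different route was proposed by \citet{PG24a}, building on the projection approach of \citet{LD14}. They ignore sparsity in the prior, draw from the conjugate posterior, and apply a LASSO map to each draw. They obtain the limiting coverage of the resulting credible sets in fixed dimension, and \citet{PG24b} establish optimal contraction in high dimensions. This sparse projection-posterior does not arise from Bayes' rule alone. Part of the case for it is that sparse priors are difficult to compute with. That raises a basic question: is projection only a convenience, or does it achieve something that no computationally feasible prior can, and if so, how much?

This paper answers the question up to constant factors, for priors that do not depend on the design. We first give an explicit prior whose posterior contracts at the squared rate $s(\log p)^2/n$, together with a polynomial-time sampler. Neither near-isometry nor a minimum signal condition is needed. We then show that the rate cannot be improved by any prior, however its coordinates depend on one another, unless $\mathrm{NP}=\mathrm{RP}$. The lower bound concerns data generated from the model with a sparse truth, and it applies to samplers that are accurate only with a small constant probability.

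Several tools are borrowed. The sampler uses the Gaussian decomposition of \citet{BB19}, which \citet{MW24} brought to regression. The lower bound uses a gap version of the hardness of quadratic programming over the orthant \citep{MK87}. It also uses one step of the spread lemma \citep{ALWZ21,FKNP21}, which we prove by the planting argument of \citet{MNSZ22}. The form of the conclusion has an analogue in mechanism design, where truthful mechanisms can be computationally weaker than unrestricted algorithms \citep{PSS08}.

Section~\ref{sec:setup} describes the model and the two procedures. Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} discusses their scope. All proofs are in the appendix.

\section{Setup and Methodology}\label{sec:setup}

Let $Y=X\theta+\varepsilon$, where $X\in\R^{n\times p}$ is deterministic, $\varepsilon\sim\Nor_n(0,\sigma^2I)$ and $\sigma$ is known. From now on \emph{we measure $\theta$ in units of $\sigma/\sqrt n$}, so a squared error $R$ below means $\sigma^2R/n$ on the original scale. Put $C=X^\T X/n$ and $h=X^\T Y/(\sigma\sqrt n)$. Under the true value $\theta^0$ we have $h\sim\Nor_p(C\theta^0,C)$, and a prior $\Pi$ gives the posterior
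\begin{equation}\label{eq:post}
\Pi(d\theta\mid h)\propto\exp\{h^\T\theta-\tfrac12\theta^\T C\theta\}\,\Pi(d\theta).
\end{equation}
A prior is \emph{design-free} if it depends on neither $X$ nor $Y$. It may depend on $n,p,s$ and $\sigma$, and it may be hierarchical.

We write $\PP_0$ and $\E_0$ for probability and expectation under $\theta^0$, $\|\cdot\|$ for the Euclidean norm, $\|v\|_A^2=v^\T Av$, and $\|v\|_0$ for the number of non-zero entries. The indicator vector of a set $B$ is $\one_B$. Throughout, $L=\log p$ and $p$ is large.

The \emph{sparse projection-posterior} $\Pi^*(\cdot\mid h)$ is the law of a minimizer $\theta^*$ of $u\mapsto\frac12\|\theta-u\|_C^2+\lambda\|u\|_1$, where $\theta$ is a conjugate posterior draw. The minimizer depends on $\theta$ only through $C\theta$. We use the flat limit of the conjugate prior, under which $C\theta\mid h\sim\Nor_p(h,C)$. One draw costs one convex quadratic program.

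The \emph{lattice Laplace prior} with mesh $d>0$ is
\begin{equation}\label{eq:lattice}
\Pi(\{\theta\})\propto e^{-\lambda\|\theta\|_1},\qquad\theta\in d\Z^p,\qquad\lambda=12L/d.
\end{equation}
The mesh will be a small constant. A non-zero coordinate costs a factor $p^{-12}$ or less, which makes the posterior sparse. At the same time the lattice is fine compared with the noise, so the posterior retains enough log-concavity to be sampled. The price is a penalty of order $L$ in place of the usual $\sqrt L$.

A \emph{sampler} is a randomized algorithm that receives a rational matrix $C$, the partition in Assumption~\ref{as:design} below, and $h$, and returns a vector $\tilde\theta$. It reads as many binary digits of $h$ as it needs. Polynomial time means polynomial in $p$ and in the lengths of $C$ and of the integer parts of $h$. We suppress errors in arithmetic and in generating normal variables, which can be made exponentially small at polynomial cost.

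\section{Main Results}\label{sec:main}

Fix rational constants $0<\rho\le1$ and $\Lambda\ge1+\rho$, and let $s\ge1$.

\begin{assumption}[Design]\label{as:design}
The predictors are partitioned into known clusters $B$ of size at most $\bar g$. With $\Gamma=I+\rho\sum_B\one_B\one_B^\T$,
\[
\Lambda^{-1}\|v\|_\Gamma^2\le\|v\|_C^2\le\Lambda\|v\|_\Gamma^2\qquad\text{whenever }\|v\|_0\le\bar gsL^2 .
\]
\end{assumption}

\begin{assumption}[Sparsity]\label{as:sparse}
$\|\theta^0\|_0\le s$.
\end{assumption}

Thus, on sparse vectors, the design is comparable to a block-equicorrelated one. Nothing is assumed about the sizes of the non-zero coefficients. Below, $A$ denotes a constant depending only on $\rho$ and $\Lambda$.

We begin with the benchmark. It is a version of the contraction result of \citet{PG24b}, and we include a short proof for our assumptions.

\begin{theorem}[Projection]\label{thm:proj}
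Under Assumptions~\ref{as:design} and~\ref{as:sparse}, the sparse projection-posterior with $\lambda=30\sqrt{\Lambda L}$ satisfies $\E_0\Pi^*(\|\theta^*-\theta^0\|^2>AsL\mid h)\le1/p$.
\end{theorem}

The next two theorems are the main results.

\begin{theorem}[Upper bound]\label{thm:upper}
There is $d>0$, depending only on $\Lambda$, for which the prior \eqref{eq:lattice} has the following properties under Assumptions~\ref{as:design} and~\ref{as:sparse}.
\begin{enumerate}
\item[(i)] $\E_0\Pi\big(\|\theta-\theta^0\|^2+\|\theta-\theta^0\|_C^2>AsL^2\text{ or }\|\theta\|_0>AsL\mid h\big)\le1/p$.
\item[(ii)] A polynomial-time sampler has an output law whose total variation distance from $\Pi(\cdot\mid h)$ has $\PP_0$-expectation at most $1/p$.
\end{enumerate}
Neither the prior nor the sampler uses $s$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix a rational $a\in(0,1)$ and $\delta>0$. Let $s=\lfloor p^a\rfloor$ and $n=n(p)\ge p$. There is $c=c(a,\rho,\delta)>0$ with the following property. Consider any sequence of design-free priors and any polynomial-time sampler. Suppose that for all large $p$, all $C\succeq I$ satisfying Assumption~\ref{as:design} and all $\theta^0$ satisfying Assumption~\ref{as:sparse}, the output $\tilde\theta$ can be coupled with a posterior draw $\theta$, given $h$, so that
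\begin{equation}\label{eq:success}
\PP_0\big(\|\tilde\theta-\theta\|\le1,\ \|\theta-\theta^0\|^2\le csL^2\big)\ge\delta .
\end{equation}
Then $\mathrm{NP}=\mathrm{RP}$. If the sampler is instead a family of randomized circuits of polynomial size, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{theorem}

Condition \eqref{eq:success} holds whenever the expected posterior mass of the ball exceeds the expected total variation error of the sampler by $\delta$. The statement for circuits allows unlimited precomputation on the prior.

\begin{corollary}[Credible sets]\label{cor:cred}
Let $s$ and $n$ be as in Theorem~\ref{thm:lower}, let $0<\alpha<1$, and assume $\mathrm{NP}\ne\mathrm{RP}$. Say that a procedure achieves size $R$ if, for all large $p$ and uniformly under Assumptions~\ref{as:design} and~\ref{as:sparse}, it has a $(1-\alpha)$-credible set $\mathcal B$ with
\[
\PP_0\big(\theta^0\in\mathcal B,\ \mathrm{diam}(\mathcal B)^2\le R\big)\ge1-\alpha .
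\]
Among design-free priors whose posteriors can be sampled in polynomial time with uniformly vanishing expected total variation error, the smallest achievable size has exact order $sL^2$. The sparse projection-posterior achieves size $AsL$.
\end{corollary}

\begin{remark}[Where the second logarithm comes from]
The proof of Theorem~\ref{thm:lower} runs as follows. A posterior with squared error $csL^2$ responds when $h$ is shifted by a small multiple $t$ of $L$ on random coordinates. Such a shift is too weak to activate small coefficients at random locations, so the response consists of coefficients above a large constant. These can be arranged along a satisfying assignment of a Boolean formula encoded in $C$. Then either posterior draws certify that the formula is nearly satisfiable, or the posterior also responds to a smaller shift $t-\eta$ on at most $e^\eta$ times as many coordinates. The second alternative cannot continue past $t=0$. There are enough coordinates to get that far as long as $e^t$ is a small power of $p$.
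\end{remark}

\subsection{Special Cases: Sparse Riesz and Weakly Correlated Designs}

With singleton clusters, Assumption~\ref{as:design} is the sparse Riesz condition of \citet{ZH08}, of order $sL^2$ and with any fixed spectrum ratio. It holds with high probability when the rows of $X$ are independent centered normal vectors with covariance eigenvalues in a fixed compact subset of $(0,\infty)$, and $n$ is a large multiple of $sL^3$. Theorem~\ref{thm:upper} therefore applies to correlated designs with $p\gg n$.

The designs used in Theorem~\ref{thm:lower} have all eigenvalues at least one, diagonal entries at most $1+2\rho$, and pairwise correlations at most $2\rho$ in absolute value. Since $\rho$ is arbitrary, the loss occurs under arbitrarily weak pairwise correlation. The priors of \citet{CSV15} attain the rate $sL$ on these designs, so the obstruction is purely computational.

\section{Conclusion}\label{sec:conc}

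On the designs considered here, an unrestricted posterior and a polynomial-time projection-posterior both reach the squared rate $\sigma^2s\log p/n$. Requiring both Bayes' rule with a design-free prior and polynomial time changes the best rate to $\sigma^2s(\log p)^2/n$. This gives a quantitative reason to impose sparsity after updating.

The lower bound is a worst-case statement over designs, and it does not cover priors that depend on $X$ or $Y$, such as $g$-priors and empirical Bayes priors. Its clusters may grow like a small power of $p$, and we do not know whether singleton clusters suffice. We have not optimized constants or running times, and we make no claim about the practical performance of the sampler.

\appendix
\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Until the end of the proof of Theorem~\ref{thm:upper}, Assumptions~\ref{as:design} and~\ref{as:sparse} are in force, implied constants depend only on $\rho$ and $\Lambda$, and
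\[
f(\theta)=h^\T\theta-\tfrac12\|\theta\|_C^2-\lambda\|\theta\|_1,\qquad
\mathcal D(\theta)=\|\theta-\theta^0\|_C^2+\lambda\|\theta-\theta^0\|_1 .
\]

\begin{lemma}\label{lem:basic}
Suppose $\|h-C\theta^0\|_\infty\le\lambda/6$. Then for every $\theta\in\R^p$,
\begin{equation}\label{eq:basic}
f(\theta)-f(\theta^0)\le4\Lambda s\lambda^2-\mathcal D(\theta)/4-\lambda\|\theta-\theta^0\|_1/4 .
\end{equation}
If $\mathcal D(\theta)=O(s\lambda^2)$, then $\|\theta-\theta^0\|^2=O(s\lambda^2)$, and only $O(s)$ clusters contain an index $j$ with $|(h-C\theta)_j|\ge\lambda/3$.
\end{lemma}

\begin{proof}
Split $v=\theta-\theta^0$ into pieces $v^1,v^2,\dots$ of $k=\lfloor\bar gsL^2\rfloor$ coordinates, in decreasing order of magnitude. Then $\sum_{i\ge2}\|v^i\|\le\|v\|_1/\sqrt k$, $\|v^1\|\le\sqrt\Lambda\|v^1\|_C$ and $\|v^i\|_C\le\sqrt{2\Lambda\bar g}\,\|v^i\|$. Hence
\begin{equation}\label{eq:re}
\|v\|\le\sqrt\Lambda\,\|v\|_C+O(1/L)\,\|v\|_1/\sqrt s .
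\end{equation}
Since $\|\theta\|_1-\|\theta^0\|_1\ge\|v\|_1-2\sqrt s\|v\|$,
\[
f(\theta)-f(\theta^0)\le-\tfrac12\|v\|_C^2-\tfrac56\lambda\|v\|_1+2\lambda\sqrt s\|v\| .
\]
Insert \eqref{eq:re} and use $2\lambda\sqrt{\Lambda s}\|v\|_C\le4\Lambda s\lambda^2+\|v\|_C^2/4$ to get \eqref{eq:basic}. The bound on $\|v\|^2$ also follows from \eqref{eq:re}.

Let $F$ be a set of at most $sL^2$ indices, from distinct clusters, with $|(h-C\theta)_j|\ge\lambda/3$. Then $C_{FF}\preceq2\Lambda I$, so $|F|\lambda^2/36\le\|(Cv)_F\|^2\le2\Lambda\|v\|_C^2$. Thus $|F|=O(s)$. As this is less than $\lfloor sL^2\rfloor$, the last claim follows.
\end{proof}

The next lemma is a discrete Brascamp--Lieb inequality. It matters that the constant tends to one as the mesh shrinks.

\begin{lemma}\label{lem:cov}
Let $n_0,\dots,n_g$, $g\ge1$, be independent integer variables with mass functions proportional to $\exp\{-\alpha_jk^2/2-\phi_j(k)\}$, where $\phi_j:\R\to\R$ is convex and $0<\alpha_j\le\alpha\le1$. Given $\sum_jn_j=0$, their covariance matrix satisfies $\Sigma\preceq e^{c_0\alpha}\,\mathrm{diag}(1/\alpha_j)$ for an absolute constant $c_0$.
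\end{lemma}

\begin{proof}
Let $\E^{(m)}$ denote expectation given $\sum_jn_j=m$. Put $b_j=(\E^{(1)}n_j-\E^{(-1)}n_j)/2$, so that $\sum_jb_j=1$. Fix $j\ne l$. Convolution preserves log-concavity, so $\psi(k)=\E(n_j\mid\sum_{i\ne l}n_i=-k)$ is non-increasing, by monotonicity of likelihood ratios \citep{E65}. Let $q$ be the law of $n_l$ given $\sum_in_i=0$, let $q_t(k)=q(k)e^{tk}/M(t)$ be its normalized tilt, and put
\[
\chi(t)=-\frac{d}{dt}\E_{q_t}\psi=\frac1{2M(t)^2}\sum_{k,k'}q(k)q(k')(k-k')\{\psi(k')-\psi(k)\}e^{t(k+k')} .
\]
All terms are non-negative, and $\chi(0)=-\Sigma_{jl}$.

Given that the sum is $1$, the law of $n_l-1$ is $q_{-\alpha_l}$ times a non-increasing function. Given that the sum is $-1$, the law of $n_l+1$ is $q_{\alpha_l}$ times a non-decreasing function. Therefore
\[
2b_j\ge\E_{q_{-\alpha_l}}\psi-\E_{q_{\alpha_l}}\psi=\int_{-\alpha_l}^{\alpha_l}\chi(t)\,dt .
\]
If $k_0$ is a mode of $q_t$, then $q_t(k_0\pm i)e^{\alpha_li(i-1)/2}$ is non-increasing in $i\ge0$. Comparison with the weights $e^{-\alpha_li(i-1)/2}$ shows that $q_t$ has variance at most $c_0/\alpha_l$. Hence $M(t)M(-t)\le e^{c_0\alpha}$ for $|t|\le\alpha_l$. By Cauchy--Schwarz,
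\[
\tfrac12\{\chi(t)+\chi(-t)\}\ge\sqrt{\chi(t)\chi(-t)}\ge e^{-c_0\alpha}\chi(0) .
\]
So $-\Sigma_{jl}\le e^{c_0\alpha}b_j/\alpha_l$. By symmetry,
\[
0\le-\Sigma_{jl}\le e^{c_0\alpha}K_{jl},\qquad K_{jl}=\frac{\min(\alpha_jb_j,\alpha_lb_l)}{\alpha_j\alpha_l} .
\]
The matrix $K$, defined by this formula also on the diagonal, is positive semidefinite. Its $j$th row sum is at most $1/\alpha_j$. The rows of $\Sigma$ sum to zero, so for every $x$,
\[
x^\T\Sigma x=-\tfrac12\sum_{j,l}\Sigma_{jl}(x_j-x_l)^2\le e^{c_0\alpha}\Big(\sum_{j,l}K_{jl}x_j^2-x^\T Kx\Big)\le e^{c_0\alpha}\sum_j\frac{x_j^2}{\alpha_j} .\qedhere
\]
\end{proof}

Fix a rational $d>0$ with $2\Lambda d^2\le1$ and $e^{-2c_0\Lambda d^2}\ge1-1/(2\Lambda^4)$. For a union of clusters $S$, let $Z_S$ be the sum of $e^{f(\theta)}$ over the $\theta\in d\Z^p$ supported in $S$. Let $\Pi_S$ be the corresponding probability measure and $\E_S$ its expectation.

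\begin{lemma}\label{lem:sample}
Let $|S|\le\bar gsL^2$. For every $h$, the covariance of $\theta_S$ under $\Pi_S$ is at most $(1-\Lambda^{-2})^{-1}C_{SS}^{-1}$. Moreover, $\Pi_S$ can be sampled in polynomial time with any prescribed inverse-polynomial total variation error.
\end{lemma}

\begin{proof}
Restrict all vectors and matrices to $S$. Put $D=2\Lambda\Gamma$ and $V=D-C\succ0$, and note that $D\preceq2\Lambda^2C$. Define
\[
F(y)=\log\sum_{\theta\in d\Z^S}\exp\{(h+y)^\T\theta-\tfrac12\|\theta\|_D^2-\lambda\|\theta\|_1\} .
\]
Let $\pi_y$ be the law with these weights, and let $\Sigma_y=\nabla^2F(y)$ be its covariance.

Under $\pi_y$ the clusters are independent. Within a cluster, apply Lemma~\ref{lem:cov} with $n_j=\theta_j/d$, $n_0=-\sum_jn_j$, $\alpha_j=2\Lambda d^2$ and $\alpha_0=2\Lambda\rho d^2$. For every real $b$ this gives
\[
\Var(x^\T\theta)\le e^{2c_0\Lambda d^2}(2\Lambda)^{-1}\big(\|x-b\one\|^2+b^2/\rho\big) .
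\]
The minimum of the last bracket over $b$ is $x^\T(I+\rho\one\one^\T)^{-1}x$. Consequently
\begin{equation}\label{eq:sigma}
\Sigma_y^{-1}\succeq\Big(1-\frac1{2\Lambda^4}\Big)D,\qquad\Sigma_y^{-1}-V\succeq(1-\Lambda^{-2})C .
\end{equation}

The normal moment generating function shows that $\Pi_S$ is the mixture of the $\pi_y$ with mixing density proportional to $\exp\{F(y)-y^\T V^{-1}y/2\}$. In the variable $V^{-1/2}y$, the negative log-density has Hessian $I-V^{1/2}\Sigma_yV^{1/2}$. By \eqref{eq:sigma} and $V\preceq(1-1/(2\Lambda^2))D$, this lies between $c_1I$ and $I$ for some $c_1=c_1(\Lambda)>0$.

The inequality of \citet{BL76} states that $\Var\varphi\le\E\{\nabla\varphi^\T(\nabla^2\Psi)^{-1}\nabla\varphi\}$ under a density $e^{-\Psi}$ with $\nabla^2\Psi\succ0$. Applying it to the conditional mean $\nabla F(y)$ gives
\[
\Cov(\theta)\preceq\E\{\Sigma_y+\Sigma_y(V^{-1}-\Sigma_y)^{-1}\Sigma_y\}=\E(\Sigma_y^{-1}-V)^{-1} .
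\]
With \eqref{eq:sigma}, this proves the first claim.

A density whose negative logarithm has Hessian between $c_1I$ and $I$ can be sampled to total variation error $\eta$ with a number of gradient evaluations polynomial in the dimension, $1/c_1$ and $1/\eta$ \citep{D17}. The starting point, its mode, is found by gradient descent. It remains to compute the mean of $\pi_y$ and to sample from it. Its log-weight is strongly concave, so all but an exponentially small mass lies within distance $p^2$ of the maximizer over $\R^S$. On the corresponding box, both tasks are carried out in each cluster by dynamic programming over the polynomially many values of the partial sums of the coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
The draw $\theta^*$ maximizes $f$ with $h$ replaced by $C\theta$. Unconditionally, $C\theta-C\theta^0\sim\Nor_p(0,2C)$, and $C_{jj}\le2\Lambda$. So $\|C\theta-C\theta^0\|_\infty\le\lambda/6$ with probability at least $1-1/p$. On this event \eqref{eq:basic} gives $\mathcal D(\theta^*)=O(s\lambda^2)$, and Lemma~\ref{lem:basic} completes the proof.
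\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event $\|h-C\theta^0\|_\infty\le\lambda/6$, which has probability at least $1-p^{-2}$.

\emph{Contraction.} Let $\hat\theta$ maximize $f$ over $\R^p$, and let $S_1$ be the union of the clusters that meet its support. By Lemma~\ref{lem:basic}, $\mathcal D(\hat\theta)=O(s\lambda^2)$. Also $S_1$ has $O(s)$ clusters, since $|(h-C\hat\theta)_j|=\lambda$ when $\hat\theta_j\ne0$.

Round the coordinates of $\hat\theta$ independently and without bias to neighboring lattice points. This preserves the zeros and the expected $\ell_1$-norm. The $j$th variance is at most $\min(d^2,d|\hat\theta_j|)$, so the expected decrease in $f$ is $O(s\lambda)$. Hence $S=S_1$ satisfies
\begin{equation}\label{eq:Zlow}
\log Z_S\ge f(\theta^0)-O(s\lambda) .
\end{equation}
Since $\sum_{\theta\in d\Z^p}e^{-\lambda\|\theta-\theta^0\|_1/4}\le2\cdot3^s$, inequality \eqref{eq:basic} gives
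\begin{equation}\label{eq:Zup}
\sum_{\theta\in d\Z^p}e^{f(\theta)+\mathcal D(\theta)/4}\le e^{f(\theta^0)+O(s\lambda^2)} .
\end{equation}
By Markov's inequality, $\mathcal D(\theta)=O(s\lambda^2)$ outside a set of posterior mass $p^{-2}$. For such $\theta$ we have $\|\theta\|_0\le s+\|\theta-\theta^0\|_1/d=O(sL)$. Together with Lemma~\ref{lem:basic}, this proves (i).

\emph{The sampler.} Put $\epsilon=p^{-6}$ and start from $S=S_1$. Using Lemma~\ref{lem:sample}, estimate the probabilities below to within $\epsilon/4$, and repeat the following.
\begin{enumerate}
\item If a cluster $B\subseteq S$ has estimated $\Pi_S(\theta_B\ne0)<\epsilon$, delete it.
\item Otherwise, if a cluster $B\not\subseteq S$ has estimated $\Pi_{S\cup B}(\theta_B\ne0)>3\epsilon$, add it.
\item Otherwise, return a draw from $\Pi_S$.
\end{enumerate}
We have $\Pi_{S\cup B}(\theta_B\ne0)=1-Z_S/Z_{S\cup B}$ for $B\not\subseteq S$. So each move increases $\log Z_S-2\epsilon\,\#\{\text{clusters in }S\}$ by at least $\epsilon/2$. Thus \eqref{eq:Zlow} persists, and by \eqref{eq:Zup} there are polynomially many moves. Polynomially many draws make all estimates accurate with probability $1-p^{-2}$. The algorithm is stopped if it exceeds its polynomial time bound.

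\emph{The sets stay small.} Suppose that Lemma~\ref{lem:sample} applies to the current $S$, and put $\bar r=h-C\E_S\theta$. By \eqref{eq:Zlow}, \eqref{eq:Zup} and Jensen's inequality, $\mathcal D(\E_S\theta)=O(s\lambda^2)$. The covariance bound of Lemma~\ref{lem:sample} holds for every $h$, so for every $u\in\R^p$,
\begin{equation}\label{eq:mgf}
\log\E_Se^{u^\T(h-C\theta)}\le u^\T\bar r+\frac{(Cu)_S^\T C_{SS}^{-1}(Cu)_S}{2(1-\Lambda^{-2})} .
\end{equation}
For $j\in S$, shifting $\theta_j$ by one lattice step and using \eqref{eq:mgf} gives
\[
\Pi_S(\pm\theta_j>0)\le\E_Se^{\pm d(h-C\theta)_j-\lambda d}\le e^{d|\bar r_j|-12L+O(1)} .
\]
If no deletion is possible, each cluster of $S$ contains a $j$ with $\Pi_S(\theta_j\ne0)\ge p^{-7}/2$, and hence with $|\bar r_j|\ge\lambda/3$. By Lemma~\ref{lem:basic}, $S$ then has $O(s)$ clusters, with a constant that does not depend on the step. Additions occur only at such sets. By induction, every set used has $O(s)$ clusters, so Lemma~\ref{lem:sample} always applies.

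\emph{The final set carries the posterior.} At termination, let $j\in B\not\subseteq S$. By Jensen's inequality,
\[
4\epsilon\ge Z_{S\cup B}/Z_S-1\ge e^{d|\bar r_j|-12L-O(1)},
\]
so $|\bar r_j|\le2\lambda/3$. Let $u\in d\Z^p$ vanish on $S$, with $\|u\|_0=O(sL)$. Since $S$ is a union of clusters,
\[
\|u\|_C^2-(Cu)_S^\T C_{SS}^{-1}(Cu)_S=\min_{\mathrm{supp}(v)\subseteq S}\|u+v\|_C^2\ge\Lambda^{-1}\|u\|_\Gamma^2\ge\Lambda^{-2}\|u\|_C^2 .
\]
The last term of \eqref{eq:mgf} is therefore at most $\|u\|_C^2/2$. It follows that
\[
\Pi(\theta_{S^c}=u_{S^c}\mid h)\le\E_Se^{u^\T(h-C\theta)-\|u\|_C^2/2-\lambda\|u\|_1}\le e^{-\lambda\|u\|_1/3} .
\]
The sum over $u\ne0$ is $O(p^{-3})$, and less sparse $u$ have total mass at most $p^{-2}$. So $\Pi_S$ is within $O(p^{-2})$ of the posterior in total variation. This proves (ii).
\end{proof}

We turn to the lower bound. A 3CNF-5 formula has three distinct variables in each clause, and each variable occurs in five clauses. By \citet[Proposition~2.1.2]{F98}, for some rational $\epsilon_0\in(0,1)$ it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment violates at least a fraction $\epsilon_0$ of the clauses. Call the latter \emph{far from satisfiable}, and put $\gamma=\epsilon_0/304$.

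\begin{lemma}\label{lem:gadget}
From a 3CNF-5 formula with $m$ clauses, one can compute in polynomial time a symmetric $3m\times3m$ matrix $J$ of operator norm at most one with the following properties. If the formula is satisfiable, then $z^\T Jz=\gamma m$ for some $z\in\{0,1\}^{3m}$ with $m$ ones. If it is far from satisfiable, then $x^\T Jx\le-\gamma\|x\|^2$ for all $x\ge0$.
\end{lemma}

\begin{proof}
Index coordinates by occurrences of literals. Let $y_i$ be the sum of the three coordinates of $x$ in clause $i$, and let $\bar y$ be the average of the $y_i$. Define
\[
q(x)=\sum_i(y_i-\bar y)^2+2\sum_{\{o,o'\}}x_ox_{o'},\qquad x^\T Jx=\gamma\|x\|^2-q(x)/8,
\]
where the second sum is over pairs of contradictory occurrences. The matrix of $q$ has norm at most $3+4$. Choosing one true literal per clause gives a $z$ with $q(z)=0$.

Now let the formula be far from satisfiable and $x\ge0$. In each clause with $y_i\ge\bar y/2$, choose an occurrence with $x_o\ge\bar y/6$. Deleting one member of each contradictory chosen pair leaves a consistent set of literals. Hence the number of clauses without a choice plus the number of contradictory chosen pairs is at least $\epsilon_0m$. So $q(x)\ge\epsilon_0m\bar y^2/18$, and $\|x\|^2\le\sum_iy_i^2\le m\bar y^2+q(x)\le19q(x)/\epsilon_0$. Thus $q(x)\ge16\gamma\|x\|^2$.
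\end{proof}

\paragraph{Notation for the lower bound.} Put $\kappa=\rho/2$, $\epsilon=\min(\gamma/8,\rho/2)$ and $\nu=\min(a,1-a)/10$. Let $\Delta\ge4/\kappa^2$ be a large constant depending only on $\rho$. Define
\[
T=\lfloor\nu L/\Delta\rfloor,\qquad N_0=\lceil p^{a/2+\nu}\rceil,\qquad r=3T\sqrt s,\qquad G=\{\theta:\|\theta\|\le r\} .
\]
We take $c$ so small that $cL^2\le T^2$. A triple of integers $(t,g,N)$ is \emph{admissible} if
\[
0\le t\le T,\qquad g\ge1,\qquad N\ge N_0/L,\qquad Ng\le N_0e^{T-t} .
\]
A \emph{bundle} is an element $w$ of $\Omega=\{1,\dots,p\}^g$, and $\theta(w)$ is the sum of $\theta_j$ over the $g$ entries $j$ of $w$. Random bundles are uniform and independent. Since $e^T\le p^\nu$, admissible triples satisfy
\begin{equation}\label{eq:sizes}
g\le p^\nu L\le N,\qquad Ng=o(s),\qquad(Ng)^2/p\le4p^{-6\nu},\qquad r\sqrt{gL}=o(N),
\end{equation}
and, for a random bundle $w$,
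\begin{equation}\label{eq:small}
\E\,\theta(w)^2\le g^2r^2/p\le p^{-6\nu}\qquad(\theta\in G) .
\end{equation}

Let $\omega_t(x)=\max(tx-\kappa x^2+x^{3/2},0)$ for $x\ge0$, and $\omega_t(x)=0$ for $x<0$. For a probability measure $\mu$ on $G$ and random bundles $w_1,\dots,w_N$, put
\[
W=\log\int\exp\Big\{\sum_{v=1}^N\omega_t(\theta(w_v))\Big\}\,\mu(d\theta) .
\]
Call an admissible triple \emph{rich} for $\mu$ if $\E W\ge N_0+3N$. Since $0\le\omega_t=O(T^2)$, the bounded differences inequality gives
\begin{equation}\label{eq:conc}
\PP(|W-\E W|>N)\le1/p .
\end{equation}

Finally, let $\tau=T/16$ and $s'=\lfloor s/2\rfloor$. Let $j_1,\dots,j_{s'}$ be independent uniform indices, and let $\zeta\sim\Nor_p(0,I)$ be independent of them. Define
\begin{equation}\label{eq:mu}
\bar\theta=\tau\sum_{l>N_0}\one_{\{j_l\}},\qquad
\mu(d\theta)\propto\one\{\theta\in G\}\exp\{(\bar\theta+\zeta)^\T\theta-\tfrac12\|\theta\|^2\}\,\Pi(d\theta) .
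\end{equation}
Condition \eqref{eq:success} at $\theta^0=0$ ensures that $\Pi(G)>0$.

\begin{lemma}\label{lem:start}
Assume \eqref{eq:success} with $c$ small enough. With probability at least $\delta/6$ over $(\bar\theta,\zeta)$, we have $\|\bar\theta\|\le T\sqrt s$ and the triple $(T,1,N_0)$ is rich for the measure \eqref{eq:mu}.
\end{lemma}

\begin{proof}
Let $b=\sum_{l\le s'}\one_{\{j_l\}}$. Take $C=I$ with singleton clusters, $\theta^0=\tau b$ and $h=\tau b+\zeta$. Since $\E(\|b\|^2-s')\le s^2/p$, we have $0\le\|b\|^2-s'=o(s)$ with probability tending to one. In that case $\|\bar\theta\|\le T\sqrt s$. If in addition $\|\theta-\theta^0\|^2\le csL^2$, then $\theta\in G$ and, for small $c$,
\[
\sum_{l\le s'}|\theta_{j_l}-\tau|\le\|b\|\sqrt{cs}\,L+\tau(\|b\|^2-s')\le\delta\tau s'/16 .
\]
The joint law of the indices and a posterior draw is invariant under permutations of the indices. By Markov's inequality, the set
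\[
F=\Big\{\theta\in G:\sum_{l\le N_0}|\theta_{j_l}-\tau|\le N_0\tau/4\Big\}
\]
has expected posterior mass at least $\delta-\delta/4-o(1)$. So $\Pi(F\mid h)\ge\delta/4$ with probability at least $\delta/4$.

Conditioned on $G$, the posterior is $\mu$ tilted by $\exp(\tau\sum_{l\le N_0}\theta_{j_l})$. The indices $j_1,\dots,j_{N_0}$ are independent of $\mu$. By Jensen's inequality and \eqref{eq:small}, the normalizing constant of the tilt is at least $e^{-N_0}$ with probability tending to one. On $F$ the tilt is at most $e^{5N_0\tau^2/4}$. Thus $\mu(F)\ge e^{-2N_0\tau^2}$ with probability at least $\delta/5$.

On $F$, at least half of the $\theta_{j_l}$, $l\le N_0$, lie in $[\tau/2,3\tau/2]$, where $\omega_T\ge6\tau^2$. Hence $W\ge N_0\tau^2\ge5N_0$ with probability at least $\delta/5$. Now apply \eqref{eq:conc} conditionally on $\mu$.
\end{proof}

Fix a formula with $m\le p^{a/2}$ clauses. For a multiple $\ell$ of $m$ with $3\ell\le N$, let $\bar J$ be the $N\times N$ block-diagonal matrix consisting of $\ell/m$ copies of $J$ followed by zeros. For the tuple $(t,g,N,\ell)$ and random bundles $w_1,\dots,w_N$, define $P\theta=(\theta(w_v))_{v\le N}$, $M=\rho(I-\epsilon\bar J)$ and
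\[
H(x)=t\one^\T x-\tfrac12x^\T Mx=t\one^\T x-\kappa\|x\|^2+\kappa\epsilon\,x^\T\bar Jx .
\]
The next lemma is the main step. It holds for every probability measure $\mu$ on $G$.

\begin{lemma}\label{lem:step}
Suppose that the formula is satisfiable and $(t,g,N)$ is rich for $\mu$. Then there are an admissible triple $(t',g',N')$ with $t'<t$, and an $\ell$, such that the tuple $(t',g',N',\ell)$ satisfies
\begin{equation}\label{eq:gain}
\log\int e^{H(P\theta)}\,\mu(d\theta)\ge N_0+(\Delta^{1/4}-2)N'
\end{equation}
with probability at least $1/(8L^2)$ over its bundles.
\end{lemma}

\begin{proof}
\emph{Step 1: small values do not contribute.} Let $\bar\omega=\omega_t\one_{[\Delta,\infty)}$, and define $\bar W$ as $W$ with $\bar\omega$ in place of $\omega_t$. Since $e^{T\Delta}\le p^\nu$, we have $0\le e^{\omega_t(x)}-e^{\bar\omega(x)}\le p^{2\nu}|x|$. Replace $\omega_t$ by $\bar\omega$ for one $v$ at a time. As $\bar\omega\ge0$, the $v$th replacement lowers the logarithm by at most $p^{2\nu}\int|\theta(w_v)|\,d\mu'$, where $\mu'$ is a probability measure on $G$ independent of $w_v$. By \eqref{eq:small}, $\E\bar W\ge\E W-N$. The bound \eqref{eq:conc} also holds for $\bar W$. So $\bar W\ge N_0+N$ with probability at least $1-1/p$.

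\emph{Step 2: choosing a scale.} If $\bar\omega(x)>0$, then $\Delta\le x\le2t/\kappa$. Let $\mathcal U$ consist of the numbers $\Delta(1+\epsilon)^i\le2t/\kappa$, $i=0,1,\dots$. For a list of bundles $w=(w_v)$ and \emph{levels} $u_v\in\{0\}\cup\mathcal U$, let $\mathcal C(w,u)$ be the set of $\theta$ such that $u_v\le\theta(w_v)<(1+\epsilon)u_v$ whenever $u_v>0$. Put
\[
\val(w,u)=\log\int_{\mathcal C(w,u)}\exp\Big\{\sum_{v:u_v>0}\big(t\theta(w_v)-\kappa\theta(w_v)^2\big)\Big\}\,d\mu,\qquad|u|=\sum_vu_v^{3/2} .
\]
Then $e^{\bar W}\le\sum_ue^{\val(w,u)+2|u|}$, and $\sum_ue^{-|u|}\le2^N$ for large $\Delta$. On the event of Step~1, some $u$ therefore satisfies
\begin{equation}\label{eq:val}
\val(w,u)+3|u|\ge N_0 .
\end{equation}
Since $\val(w,u)\le2T|u|$, this forces $|u|\ge N_0/L$.

For large $\Delta$ we have $\sum_{U\in\mathcal U}U^{-1/8}<1$. Hence some $U\in\mathcal U$ occurs at least $|u|U^{-13/8}$ times in $u$. Let $k$ be the power of two in $[|u|,2|u|)$. There are $O(L\log L)$ possible pairs $(k,U)$. Fix a pair that arises on an event $\mathcal E$ of probability at least $L^{-2}$. Note that $k\le2NU^{13/8}$.

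Let $\ell$ be the largest multiple of $m$ not exceeding $kU^{-13/8}/2$. Since $k\ge N_0/L$ and $U=O(L)$, we have $\ell\ge kU^{-13/8}/4\ge p^{a/2}$. Define
\[
\hat N=N+k,\qquad K=\Big\lceil\frac{15k\hat N}{\epsilon^2\ell^2}\Big\rceil,\qquad\eta=\lceil U^{1/4}\rceil,\qquad(t',g',N')=(t-\eta,\ Kg,\ 3\ell+2k) .
\]
For large $\Delta$ we have $\eta\le\kappa U/2\le t$, $k\le N'\le3k$ and $N'K/N=O(U^5)\le e^\eta$. So the new triple is admissible.

\emph{Step 3: finding bundles in prescribed places.} Call a list $\mathsf a\in\Omega^k$ \emph{useful} if there are levels $u$ with
\[
u_1=\dots=u_\ell=U,\qquad|u|\le k,\qquad\val(\mathsf a,u)\ge N_0-3k .
\]
Append $k$ fresh bundles, of level zero, to $w_1,\dots,w_N$. On $\mathcal E$, select $\ell$ indices of level $U$, and $k-\ell\ge\ell$ further indices that include all remaining non-zero levels. List the first group and then the second, each in uniformly random order. By \eqref{eq:val}, the resulting list $\mathsf a$ is useful. Let $\varpi$ be its law given $\mathcal E$.

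Any $j$ given indices occupy $j$ given places with probability at most $(e/\ell)^j$, conditionally on the bundles. A union bound over the indices gives, for a set $F$ of $j$ places and any $y\in\Omega^F$,
\begin{equation}\label{eq:spread}
\varpi(\mathsf a_F=y)\le L^2\Big(\frac{e\hat N}{\ell|\Omega|}\Big)^j .
\end{equation}

Draw $k$ rows of $K$ fresh bundles. We claim that, given $\mathcal E$, the following holds with probability at least $1/2$. There is a useful list $\mathsf a'$ whose $i$th entry is taken from row $i$, except for at most $\epsilon^2\ell$ values of $i$, where it is $\mathsf a_i$.

To prove this, insert $\mathsf a_i$ at a uniform position in row $i$, obtaining an array $\mathsf Y$. For $b\in\{1,\dots,K+1\}^k$, let $\mathsf Y_b$ be the list taking entry $b_i$ from row $i$. The density of $\mathsf Y$ relative to a uniform array is
\[
\mathcal Z=\sum_b\Big(\frac{|\Omega|}{K+1}\Big)^k\varpi(\mathsf Y_b),
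\]
so $\PP(\mathcal Z\le1/4\mid\mathcal E)\le1/4$. Consider the terms in which $b$ selects the inserted entry in exactly a given set of $j$ rows. Averaging over the fresh entries and using \eqref{eq:spread}, their expected sum is at most $L^2\{e\hat N/(\ell K)\}^j$. The expected sum of all terms with $j>\epsilon^2\ell$ is thus at most
\[
L^2\sum_{j>\epsilon^2\ell}\binom kj\Big(\frac{e\hat N}{\ell K}\Big)^j\le L^2\sum_{j>\epsilon^2\ell}2^{-j}=o(1) .
\]
With probability at least $1/2$, some other term is therefore positive. This proves the claim.

\emph{Step 4: using the satisfying assignment.} View the $N'$ bundles of size $g'$ as $N'$ \emph{slots}, each holding $K$ bundles of size $g$. Let $\bar z\in\{0,1\}^{3\ell}$ consist of $\ell/m$ copies of the vector $z$ from Lemma~\ref{lem:gadget}. Fill the slots as follows.
\begin{itemize}
\item The $\ell$ slots where $\bar z=1$ receive the first $\ell$ rows of Step~3, without the inserted entries.
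\item The other slots among the first $3\ell$ receive fresh bundles.
\item The last $2k$ slots receive the remaining rows, the $\hat N\le kK$ bundles from which $\mathsf a$ was selected, and enough fresh bundles to fill them, all in uniformly random order.
\end{itemize}
Unconditionally, the $N'K$ bundles are independent and uniform, as required.

Let $u$ now denote levels that make $\mathsf a'$ useful. Let $Q$ be the set of positions occupied by the entries of $\mathsf a'$ with $u_i>0$. Two of them can share a slot only among the last $2k$, and they do so with probability at most $1/(2k)$ over the random order. Since $\sum_iu_i\le k$, with probability at least $1/2$ the sum of $u_iu_{i'}$ over ordered pairs sharing a slot is at most $k$. Assume this.

For any set of positions $Q$, let $x^Q_v(\theta)$ be the sum of $\theta(w)$ over the bundles of slot $v$ whose positions lie in $Q$. For our $Q$ and $\theta\in\mathcal C(\mathsf a',u)$, the first $3\ell$ coordinates of $x^Q$ equal $U(\bar z+o)$ with $\|o\|^2\le2\epsilon^2\ell$. As $\epsilon\le\gamma/8$,
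\[
(x^Q)^\T\bar Jx^Q\ge\gamma\ell U^2/2\ge\gamma kU^{3/8}/8 .
\]
Lowering $t$ to $t'$ costs at most $2\eta k$, and shared slots cost at most $2k$. So, with $H$ defined by the new tuple,
\[
H(x^Q)\ge\sum_{i:u_i>0}\{t\theta(\mathsf a'_i)-\kappa\theta(\mathsf a'_i)^2\}+\big(\kappa\epsilon\gamma U^{3/8}/8-2\eta-2\big)k .
\]
Integrate over $\mathcal C(\mathsf a',u)$. Since $U\ge\Delta$ and $N'\le3k$, for large $\Delta$ we obtain
\begin{equation}\label{eq:cert}
\log\int e^{H(x^Q)}\,d\mu\ge N_0+\Delta^{1/4}N' .
\end{equation}
Thus the event $\mathcal F$ that some set of positions satisfies \eqref{eq:cert} has probability at least $1/(4L^2)$.

\emph{Step 5: the unused bundles are negligible.} Fix an ordering of all sets of positions. On $\mathcal F$, let $Q$ be the first set satisfying \eqref{eq:cert}, and let $\mu_Q\propto e^{H(x^Q)}\mu$. For a position $q$, let $Q_q$ be the first such set that avoids $q$, if there is one. Its existence, its value and $\mu_{Q_q}$ do not depend on the bundle at $q$. Moreover, $Q_q=Q$ when $q\notin Q$, and $Q_q$ exists only on $\mathcal F$. Summing over $q$ and using Cauchy--Schwarz in each slot, \eqref{eq:small} gives
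\[
\E\Big[\one_{\mathcal F}\int\|P\theta-x^Q\|^2\,d\mu_Q\Big]\le\PP(\mathcal F)\,N'K^2g^2r^2/p\le\PP(\mathcal F)\,N'p^{-6\nu} .
\]
So, with probability at least $\PP(\mathcal F)/2$, the set where $\|P\theta-x^Q\|^2\le N'p^{-\nu}$ has $\mu_Q$-mass at least $3/4$. By \eqref{eq:cert}, the set where $H(x^Q)\ge0$ also has $\mu_Q$-mass at least $3/4$, and there $\|x^Q\|=O(T\sqrt{N'})$. On the intersection, $H(P\theta)\ge H(x^Q)-N'$. This yields \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The reduction.} Given a formula with $m$ clauses, take $p$ polynomial in $m$ with $p^{a/2}\ge m$. For each tuple $(t,g,N,\ell)$ with an admissible triple, run the following trial $p^4$ times. There are at most $p^2$ such tuples.

Draw $\bar\theta$ and $\zeta$ as in \eqref{eq:mu}, random bundles $w_1,\dots,w_N$, and $\xi\sim\Nor_N(0,M)$. Abandon the trial if some index occurs twice in the bundles or if $\|\bar\theta\|>T\sqrt s$. Otherwise run the sampler on
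\[
C=I+P^\T MP,\qquad h=\bar\theta+\zeta+P^\T(t\one+\xi),
\]
with the bundles as clusters and all other indices as singletons.

For $x\in\R^N$, let $y(x)$ be obtained by setting to zero the negative coordinates and all coordinates after the first $3\ell$. Call $x$ a \emph{witness} if $y(x)^\T\bar Jy(x)>-\gamma\|y(x)\|^2$. Accept if $P\tilde\theta$ is a witness in some trial. By Lemma~\ref{lem:gadget}, a formula that is far from satisfiable is never accepted.

\emph{The input comes from the model.} We have $C\succeq I$, and $\epsilon\le\rho/2$ gives $(1+\rho)^{-1}\Gamma\preceq C\preceq(1+\rho)\Gamma$. Given $\bar\theta$ and the bundles, $h\sim\Nor_p(C\theta^0,C)$ with $\theta^0=C^{-1}(\bar\theta+tP^\T\one)$. The matrix $C$ acts as the identity outside the bundles. So \eqref{eq:sizes} gives $\|\theta^0\|_0\le s$ and $\|\theta^0\|\le2T\sqrt s$. Hence \eqref{eq:success} applies, and its ball lies in $G$. Because the prior is design-free, \eqref{eq:post} gives
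\begin{equation}\label{eq:tilt}
\Pi(d\theta\mid G,h)\propto\exp\{H(P\theta)+\xi^\T P\theta\}\,\mu(d\theta),
\end{equation}
with the same measure $\mu$ from \eqref{eq:mu} for all tuples and bundles.

\emph{Non-witnesses have small weight.} Let $\mathcal N$ be the set of points within distance $\sqrt N$ of a non-witness. Let $x\in\mathcal N$, let $x'$ be such a non-witness, and put $y=y(x')$. On the first $3\ell$ coordinates, the distance $b$ between $x$ and $y$ is at most $\sqrt N+\|x^-\|$, where $x^-$ is the negative part of $x$. Therefore
\[
x^\T\bar Jx\le-\gamma\|y\|^2+2b\|y\|+b^2\le(4/\gamma)(N+\|x^-\|^2) .
\]
Use $\epsilon\le\gamma/8$, $t\ge0$, and $\xi_vx_v\le x_v^{3/2}+|\xi_v|^3$ for $x_v\ge0$. This gives
\begin{equation}\label{eq:no}
H(x)+\xi^\T x\le\sum_v\omega_t(x_v)+\sum_v\big(1+|\xi_v|^3+\xi_v^2/\rho\big)\qquad(x\in\mathcal N) .
\end{equation}
With probability at least $0.9$ the last sum is at most $c_2N$, where $c_2$ depends only on $\rho$ and not on $\Delta$.

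\emph{A satisfiable formula has a good tuple.} Let the formula be satisfiable, and fix $(\bar\theta,\zeta)$ in the event of Lemma~\ref{lem:start}. Apply Lemma~\ref{lem:step} to a rich triple with the smallest first entry, and call the resulting tuple $(t,g,N,\ell)$. Its triple is not rich. By \eqref{eq:conc} and \eqref{eq:sizes}, with probability at least $1/(9L^2)$ the bundles contain no repeated index, \eqref{eq:gain} holds, and $W\le N_0+4N$.

Given the bundles, Jensen's inequality and the symmetry of $\xi$ show that
\[
\int e^{H(P\theta)+\xi^\T P\theta}\,d\mu\ge\int e^{H(P\theta)}\,d\mu
\]
with probability at least $1/2$. Combine this with \eqref{eq:tilt} and \eqref{eq:no}. For large $\Delta$, with probability at least $0.4$ over $\xi$,
\begin{equation}\label{eq:rare}
\log\Pi(P\theta\in\mathcal N\mid G,h)\le(c_2+6-\Delta^{1/4})N\le-N .
\end{equation}

The tuple may depend on $(\bar\theta,\zeta)$, but there are at most $p^2$ tuples. For some fixed tuple, the trial is therefore not abandoned and \eqref{eq:rare} holds with probability at least $2p^{-3}$. Hence, with probability at least $p^{-3}$, the vector $\bar\theta$ and the bundles are such that the trial proceeds and \eqref{eq:rare} has conditional probability at least $p^{-3}$ over $h$. Fix such a choice. This fixes $C$ and $\theta^0$.

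\emph{From rare data to typical data.} The left side of \eqref{eq:rare} is either identically $-\infty$ or a $2r$-Lipschitz function of $h$, since its gradient is the difference of two means of measures on $G$. Also $C\preceq3gI$. By Gaussian concentration, it lies within $O(r\sqrt{gL})=o(N)$ of its median, except with probability $p^{-4}$. Thus $\Pi(\theta\in G,\,P\theta\in\mathcal N\mid h)\le e^{-N/2}$ with probability tending to one.

By \eqref{eq:success}, with probability at least $\delta/2$ we have both $P\theta\notin\mathcal N$ and $\|P\tilde\theta-P\theta\|^2\le g\le N$. Then $P\tilde\theta$ is a witness. Each trial for the good tuple thus succeeds with probability at least $\delta p^{-3}/2$, and the formula is accepted with probability tending to one. An NP-hard problem has been solved in polynomial time with one-sided error, so $\mathrm{NP}=\mathrm{RP}$. If the sampler is a family of circuits, amplifying the success probability and fixing the random bits gives $\mathrm{NP}\subseteq\mathrm{P/poly}$.
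\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cred}]
If a posterior achieves size $R$, then $\E_0\Pi(\|\theta-\theta^0\|^2\le R\mid h)\ge(1-\alpha)^2$. Theorem~\ref{thm:lower} with $\delta=(1-\alpha)^2/2$ excludes $R=csL^2$.

For the upper bounds, let $\hat\theta$ maximize $f$ with the value of $\lambda$ used by the procedure. By Lemma~\ref{lem:basic} and Theorems~\ref{thm:proj} and~\ref{thm:upper}, a ball around $\hat\theta$ of squared radius $O(s\lambda^2)$ contains $\theta^0$ and has credibility at least $1-\alpha$, with probability tending to one. Take $\mathcal B$ to be this ball when it has that credibility, and $\R^p$ otherwise.
\end{proof}

\end{document}
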